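# A Short Convergence Proof for the Surrogate Management Framework with Trust-Region Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Gratton and Vicente showed that a search step requiring sufficient decrease can be added to a derivative-free trust-region method without losing global convergence. Assume that the objective is bounded below with Lipschitz continuous gradient, and that the model Hessians are bounded. Then a subsequence of gradients tends to zero. The whole sequence does so if each accepted search step has length at most a multiple of the trust-region radius, gains at least a multiple of that radius, and comes with a fully linear model.

We give a short, self-contained proof of both results. The second follows by summing one inequality, which also bounds the truncated gradient norm at every iterate. No model is needed in the search step.

**Keywords:** Derivative-free optimization, trust-region methods, search step, global convergence.

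## 1 Introduction

When a function is expensive to evaluate, it is natural to let a cheap surrogate propose trial points and to keep a convergent method in reserve. Booker et al. [3] built direct-search algorithms on this principle. Gratton and Vicente [9] carried it over to the derivative-free trust-region method of Conn, Scheinberg, and Vicente [7] for the problem $\min_{x\in\mathbb R^n}f(x)$. Under standard assumptions they proved that $\liminf\|\nabla f(x_k)\|=0$ [9, Theorem 3.1]. With restrictions on the search step, they proved that $\nabla f(x_k)\to0$ [9, Theorem 3.2].

Most of the effort goes into passing from the liminf to the limit. The proof in [9] argues by contradiction with two interlaced subsequences, a technique going back to Thomas [13] (see [6, Section 6.4], and [10] for a recent use). The subsequences are defined through model gradients, so a model must be built even in the search step.

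Other routes are known for related methods. Bandeira, Scheinberg, and Vicente [2] sum the radii over the iterations with large gradient and then count the passages between two thresholds. Shultz, Schnabel, and Byrd [12] (see also [11, Theorem 4.6]) follow the iterates until they leave a ball on which the gradient is large. They use exact gradients and a positive acceptance threshold, and without that threshold the conclusion can fail [14]. Demirci et al. [8, Theorem 2] have a brief direct proof for a method whose radius grows by a fixed factor whenever it does not shrink. These last two proofs do not apply as they stand to [9], which allows simple decrease and allows the radius to stay constant.

The aim of this paper is to prove both theorems of [9] by following a single quantity. Let $\Delta_k$ be the radius, $\epsilon_c$ the criticality threshold, and $C$ a suitable constant, and set

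$$u_k=\max\bigl\{\min\{\|\nabla f(x_k)\|,\epsilon_c\}-C\Delta_k,\ 0\bigr\}.$$

The radius tends to zero and can shrink only when $u_k=0$, which gives the first theorem. Under the length and decrease conditions of the second, $u_k^2-u_{k+1}^2$ is at most a constant times $f(x_k)-f(x_{k+1})$ at every iteration. Summing up to a later zero of $u$ finishes the proof.

Several ingredients are borrowed. The ratio estimate in Lemma 3.1 is classical, and a version with the true gradient is [5, Lemma 2.4]. Deducing the liminf result from the iterations that shrink the radius is the plan of [9]. Bounding the increments of a squared gradient norm is familiar from stochastic gradient methods [4, Section 4], and a related lemma on sequences appears in [1]. Our final bound resembles the one given by the ball argument in [11, 12]. The part we have not seen elsewhere is the use of $u_k$, which makes one inequality valid for all types of iteration. No cited result is used in the proofs.

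Section 2 states the algorithm and Section 3 proves the two theorems. Section 4 applies the same inequality to search steps that enlarge the radius. Section 5 compares the proof with the original one.

## 2 Surrogate management framework

### 2.1 The search step

The search step evaluates $f$ at finitely many points, chosen in any way, and looks for a decrease of at least $\rho(\Delta_k)$. Throughout the paper, $\rho$ is a positive function such that, for every sequence of radii $\{t_j\}$,

$$\rho(t_j)\to0\quad\Longrightarrow\quad t_j\to0. \tag{1}$$

It need not be monotone or continuous.

### 2.2 The search step within a derivative-free trust-region method

Write $f_k=f(x_k)$. If the search fails, a trust-region (TR) step is computed from a model

$$m_k(x_k+s)=f_k+g_k^\top s+\tfrac12s^\top H_ks.$$

The model may or may not be certified as fully linear, that is, as accurate to first order (Definition 3.1 below).

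The following is Algorithm 2.2 of [9], with two changes of notation. We distinguish the radius $\Delta_k$ at the start of an iteration from the radius $\delta_k$ left by the criticality step. We also use the single name *contracting* for the acceptable and unsuccessful iterations of [9].

**Algorithm 2.1**

**Initialization:** Choose $x_0$, a model, and constants $0<\Delta_0\le\Delta_{max}$, $0\le\eta_0\le\eta_1<1$ with $\eta_1>0$, $0<\gamma<1<\gamma_{inc}$, $0<\beta<\mu$, $\epsilon_c>0$, and $\kappa_{fcd}\in(0,1]$. For $k=0,1,\dots$ do the following.

**Search Step:** If the search finds $x$ with $f(x)\le f_k-\rho(\Delta_k)$, the iteration is *successful*. Set $x_{k+1}=x$ and $\delta_k=\Delta_k$, choose

$$\Delta_{k+1}\in[\delta_k,\ \min\{\gamma_{inc}\delta_k,\Delta_{max}\}], \tag{2}$$

and skip the TR steps.

**TR Step 1 (criticality):** If the current model has $\|g_k\|>\epsilon_c$, keep it and set $\delta_k=\Delta_k$. Otherwise compute $\delta_k\in(0,\Delta_k]$ and a new model $m_k$, certified fully linear on $B(x_k;\delta_k)$, such that

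$$\delta_k\le\mu\|g_k\|,\qquad\text{and}\qquad\beta\|g_k\|\le\delta_k\ \text{ if }\delta_k<\Delta_k. \tag{3}$$

**TR Step 2 (trial step):** Compute $s_k$ with $\|s_k\|\le\delta_k$ and

$$p_k:=f_k-m_k(x_k+s_k)\ \ge\ \frac{\kappa_{fcd}}2\|g_k\|\min\left\{\frac{\|g_k\|}{\|H_k\|},\delta_k\right\}, \tag{4}$$

where the quotient is $+\infty$ if $H_k=0$. Let $r_k=(f_k-f(x_k+s_k))/p_k$.

**TR Step 3 (update):**

- *Successful iteration:* $r_k\ge\eta_1$. Set $x_{k+1}=x_k+s_k$ and choose $\Delta_{k+1}$ as in (2).
- *Contracting iteration:* $r_k<\eta_1$ and $m_k$ is certified fully linear on $B(x_k;\delta_k)$. Set $\Delta_{k+1}=\gamma\delta_k$. Set $x_{k+1}=x_k+s_k$ if $r_k\ge\eta_0$, and $x_{k+1}=x_k$ otherwise.
- *Model-improving iteration:* the remaining case. Set $x_{k+1}=x_k$ and $\Delta_{k+1}=\delta_k$, and improve the model.

We call $k$ a *search iteration* if the search succeeds and a *TR iteration* otherwise. From now on, $m_k$, $g_k$, and $H_k$ refer to the model that leaves TR Step 1.

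As in [9], the improvement procedure delivers a certified model after finitely many steps at a fixed point and radius. Three further conventions are implicit in [9]: $\rho$ is positive, the criticality step does not enlarge the radius, and the results concern runs with infinitely many completed iterations.

## 3 Convergence to first-order stationarity

Let $L(x_0)=\{x:f(x)\le f(x_0)\}$. The assumptions are those of [9].

**Assumption 3.1** *On an open set containing $\bigcup_{x\in L(x_0)}B(x;\Delta_{max})$, the function $f$ is differentiable and $\nabla f$ is Lipschitz continuous with constant $\nu$.*

**Definition 3.1** *Fix $\kappa_{ef},\kappa_{eg}>0$. A model $m$ is fully linear on $B(x;\delta)$ if, for all $y\in B(x;\delta)$,*

$$|f(y)-m(y)|\le\kappa_{ef}\delta^2\qquad\text{and}\qquad\|\nabla f(y)-\nabla m(y)\|\le\kappa_{eg}\delta.$$

**Assumption 3.2** *The function $f$ is bounded below on $L(x_0)$.*

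**Assumption 3.3** *There is $\kappa_{bhm}>0$ such that $\|H_k\|\le\kappa_{bhm}$ at every TR iteration.*

We begin with two observations. First, TR Step 1 ensures that $\|g_k\|\ge b\delta_k$, where $b=\min\{1/\mu,\epsilon_c/\Delta_{max}\}$. Hence (4) gives

$$p_k\ \ge\ \kappa\|g_k\|\delta_k\ \ge\ \kappa b\,\delta_k^2\ >\ 0,\qquad\text{where }\ \kappa=\frac{\kappa_{fcd}}2\min\left\{\frac b{\kappa_{bhm}},1\right\}. \tag{5}$$

Since $\eta_0\ge0$, no iteration increases $f$. So the iterates stay in $L(x_0)$, and $f_k$ decreases to a finite limit $f_\infty$.

Second, a model-improving iteration has an uncertified model, so it has $\delta_k=\Delta_k$ and leaves the pair $(x_k,\Delta_k)$ unchanged. Only finitely many such iterations occur in a row. Deleting them merely removes finite repetitions from the sequence of pairs, and this does not affect the conclusion of any theorem below. **We therefore delete them and renumber, so that every iteration is successful or contracting.**

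Now define

$$\pi_k=\min\{\|\nabla f(x_k)\|,\epsilon_c\},\qquad u_k=\max\{\pi_k-C\Delta_k,\,0\},$$

where

$$C=\kappa_{eg}+C_0,\qquad C_0=\max\left\{\frac1\beta,\ \frac{\kappa_{ef}}{(1-\eta_1)\kappa}\right\}.$$

The first lemma describes a TR iteration at which $u_k$ is positive.

**Lemma 3.1** *Let Assumptions 3.1–3.3 hold. If $k$ is a TR iteration with $u_k>0$, then*

$$\Delta_{k+1}\ge\Delta_k\qquad\text{and}\qquad f_k-f_{k+1}\ge\eta_1\kappa\,u_k\Delta_k.$$

**Proof.** After TR Step 1, either $\|g_k\|>\epsilon_c$ or $m_k$ is fully linear on $B(x_k;\delta_k)$. In both cases

$$\|g_k\|\ \ge\ \pi_k-\kappa_{eg}\Delta_k\ =\ u_k+C_0\Delta_k.$$

Thus $\beta\|g_k\|>\Delta_k$, and (3) forces $\delta_k=\Delta_k$. If $m_k$ is fully linear on $B(x_k;\delta_k)$, then by (5)

$$1-r_k=\frac{f(x_k+s_k)-m_k(x_k+s_k)}{p_k}\le\frac{\kappa_{ef}\Delta_k^2}{\kappa C_0\Delta_k^2}\le1-\eta_1.$$

So the iteration is not contracting, and hence it is successful. This gives $\Delta_{k+1}\ge\Delta_k$ and $f_k-f_{k+1}\ge\eta_1p_k\ge\eta_1\kappa u_k\Delta_k$. ■

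The second lemma holds because the radius update is a contraction up to a vanishing error.

**Lemma 3.2** *Under Assumptions 3.1–3.3 and (1), $\Delta_k\to0$.*

**Proof.** Let $e_k=\delta_k$ if iteration $k$ is successful, and $e_k=0$ otherwise. A successful iteration lowers $f$ by at least $\rho(\delta_k)$ or, by (5), at least $\eta_1\kappa b\delta_k^2$. Since $f_k-f_{k+1}\to0$, it follows from (1) that $e_k\to0$. At every iteration,

$$\Delta_{k+1}\le\gamma\Delta_k+\gamma_{inc}e_k.$$

Hence $D=\limsup\Delta_k\le\Delta_{max}$ satisfies $D\le\gamma D$, and $D=0$. ■

Together, the two lemmas give [9, Theorem 3.1].

**Theorem 3.1** *Under Assumptions 3.1–3.3 and (1), $u_k=0$ for infinitely many $k$, and*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

**Proof.** The radii are positive and tend to zero, so $\Delta_{k+1}<\Delta_k$ for infinitely many $k$. Each such $k$ is a TR iteration, and $u_k=0$ by Lemma 3.1. Along these indices, $\pi_k\le C\Delta_k\to0$. ■

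The next result is [9, Theorem 3.2], with an explicit bound added and the requirement of a model in the search step removed.

**Theorem 3.2** *Let Assumptions 3.1–3.3 hold and let $\gamma_\rho,\gamma_{fac}>0$. Suppose that $\rho(\Delta)=\gamma_\rho\Delta$ and that $\|x_{k+1}-x_k\|\le\gamma_{fac}\Delta_k$ at every search iteration. Then there is a constant $M$ such that, for all $k$,*

$$\min\{\|\nabla f(x_k)\|,\epsilon_c\}\ \le\ C\Delta_k+\sqrt{M(f_k-f_\infty)}. \tag{6}$$

*In particular, $\lim_{k\to\infty}\nabla f(x_k)=0$.*

**Proof.** Let $K=\nu\max\{1,\gamma_{fac}\}+C\gamma_{inc}$, $c=\min\{\eta_1\kappa,\gamma_\rho/\epsilon_c\}$, and $M=2K/c$. If $u_k>0$, then

$$u_k-u_{k+1}\ \le\ \pi_k-\pi_{k+1}+C(\Delta_{k+1}-\Delta_k)\ \le\ \nu\|x_{k+1}-x_k\|+C\gamma_{inc}\Delta_k\ \le\ K\Delta_k.$$

Therefore, for every $k$,

$$u_k^2-u_{k+1}^2\ \le\ 2u_k(u_k-u_{k+1})\ \le\ 2K\,u_k\Delta_k. \tag{7}$$

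We also have $c\,u_k\Delta_k\le f_k-f_{k+1}$ for every $k$. This is trivial if $u_k=0$. Otherwise it follows from Lemma 3.1 at a TR iteration, and from $u_k\le\epsilon_c$ at a search iteration. Hence

$$u_k^2-u_{k+1}^2\ \le\ M(f_k-f_{k+1})\qquad\text{for every }k. \tag{8}$$

Given $k$, Theorem 3.1 provides $\ell>k$ with $u_\ell=0$. Summing (8) from $k$ to $\ell-1$ gives

$$u_k^2\le M(f_k-f_\ell)\le M(f_k-f_\infty),$$

which is (6). The right-hand side of (6) tends to zero by Lemma 3.2 and because $f_k\to f_\infty$. ■

## 4 Search steps that enlarge the radius

The search step tested in [9, Section 4] has length at most $2\Delta_k$, uses $\rho(\Delta)=10^{-5}\Delta^2$, and doubles the radius when it succeeds. Theorem 3.2 does not cover it, because $\rho$ is not linear. It can be handled by combining (7) with the device, used in [8, Theorem 2], of telescoping radii that grow geometrically.

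**Theorem 4.1** *Let Assumptions 3.1–3.3 and (1) hold, and let $\gamma_{fac}>0$ and $\sigma\in(1,\gamma_{inc}]$. Suppose that every search iteration satisfies*

$$\|x_{k+1}-x_k\|\le\gamma_{fac}\Delta_k\qquad\text{and}\qquad\Delta_{k+1}\ge\min\{\sigma\Delta_k,\Delta_{max}\}.$$

*Then $\lim_{k\to\infty}\nabla f(x_k)=0$.*

**Proof.** Inequality (7) remains valid, since its proof did not involve $\rho$. By Lemma 3.2, we may take $k$ so large that $\sigma\Delta_j\le\Delta_{max}$ for all $j\ge k$. By Theorem 3.1, there is a first index $\ell\ge k$ with $u_\ell=0$. For $k\le j<\ell$,

$$u_j\Delta_j\ \le\ \frac{f_j-f_{j+1}}{\eta_1\kappa}+\frac{\epsilon_c(\Delta_{j+1}-\Delta_j)}{\sigma-1}.$$

Indeed, at a TR iteration Lemma 3.1 shows that the first term suffices and the second is nonnegative. At a search iteration the second suffices and the first is nonnegative. Summing (7) over these $j$ gives

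$$u_k^2\ \le\ 2K\left(\frac{f_k-f_\infty}{\eta_1\kappa}+\frac{\epsilon_c\Delta_\ell}{\sigma-1}\right).$$

Since $\ell\ge k$, the right-hand side tends to zero as $k\to\infty$. Hence $\pi_k\le u_k+C\Delta_k\to0$. ■

With $\gamma_{fac}=\sigma=2\le\gamma_{inc}$, this covers the search rule above when it is used in Algorithm 2.1 and the doubling is capped at $\Delta_{max}$. The experiments of [9] pair that rule with a different trust-region code, about which we claim nothing.

## 5 Concluding remarks

The proof keeps two facts from [9], both proved here in full: the radius tends to zero, and an accurate model succeeds when the radius is small relative to the gradient. The first no longer needs separate arguments for finitely and infinitely many successes, nor a uniform bound on the number of model improvements.

The main saving is in the passage to the limit. Inequality (8) replaces the argument by contradiction, the choice of tolerances, the two interlaced subsequences, the estimate of the distance between them, and the conversions between true and model gradients at their ends. Steps accepted on simple decrease and reductions in the criticality step need no treatment there, because they occur only when $u_k=0$, where (8) is trivial. Finally, $u_k$ depends only on $x_k$ and $\Delta_k$, which is why the search step needs no model.
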